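\documentclass[11pt]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{observation}{Observation}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{The Exact Competitive Ratio of Power-efficient Virtual Machine Assignment for Exponents up to Four or Small Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In online Virtual Machine Assignment (VMA), virtual machines (VMs) arrive one at a time and are assigned irrevocably to physical machines (PMs) of capacity $C\le\infty$. An active PM with load $x$ consumes power $b+x^\alpha$. For an unbounded supply of PMs, we determine the optimal strict competitive ratio of deterministic algorithms in two ranges. The first is $1<\alpha\le4$, with any $b$ and $C$. The second is every $\alpha>1$, provided that $C$ is at most the load that minimizes power per unit of load. In both ranges the ratio is the largest of four explicit fractions. The formula contains the known ratio $4/3$ for quadratic power without capacities, and it tends to the ratio $5/3$ of bin packing as $b\to\infty$ with $C$ fixed and finite. We also show that it does not hold for all parameters.
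\end{abstract}

\keywords{Cloud computing, online algorithms, bin packing, energy efficiency.}

\section{Introduction}

A cloud provider pays a fixed amount of power for each server that is switched on, and a further amount that grows faster than the load of the server. Packing virtual machines tightly saves on the first cost, and spreading them saves on the second. Arjona Aroca et al.~\cite{vma} modeled this trade-off as the \emph{Virtual Machine Assignment} (VMA) problem. Their main online guarantees concern an unbounded supply of servers. These guarantees depend on the instance and do not match the lower bounds. We close the gap for all exponents up to $4$, which includes the measured values near $1.5$ and $3$ reported in~\cite{vma}. When the capacity is at most the most efficient load, we close it for all exponents.

\textbf{Roadmap.} The rest of this section gives the model, earlier work and our results. Section~\ref{sec:pre} collects the tools, and Section~\ref{sec:on} proves the lower and upper bounds. Section~\ref{sec:dis} considers large instances and the parameters that remain open.

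\subsection{Problem Definition}

Fix $\alpha>1$, $b>0$ and $0<C\le\infty$. VMs with loads in $(0,C]$ arrive one by one, and we identify each VM with its load. A VM must be assigned on arrival to an active PM or to a new one, and no PM may exceed load $C$. Every active PM of load $x$ consumes
\[
f(x)=b+x^\alpha .
\]
Unused PMs are free, but it is convenient to write $f(0)=b$. In~\cite{vma} this problem is called $(C,\cdot)$-VMA, or $(\cdot,\cdot)$-VMA if $C=\infty$. The \emph{power rate} $g(x)=f(x)/x$ decreases up to $x^*=(b/(\alpha-1))^{1/\alpha}$ and increases afterwards.

An algorithm is \emph{$\rho$-competitive} if its total power $P$ satisfies $P\le\rho\,\OPT$ on every input, with no additive term. All algorithms are deterministic.

\subsection{Related Work}

Let $\ell(D)$ be the total load, and $\ell(D_s)$ the total load of the VMs smaller than $x^*$. For $x^*<C$, Theorem~10 of~\cite{vma} gives the ratio
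\[
\Bigl(1-\tfrac1\alpha(1-2^{-\alpha})\Bigr)\Bigl(2+\frac{x^*}{\ell(D_s)}\Bigr),
\]
and Theorem~11 gives a bound of similar form for $x^*\ge C$. The lower bounds there use a stream of tiny VMs, as ours do. One of them needs a correction. Theorem~6 of~\cite{vma} states the bound $(3-2^{1-\alpha})/(2-2^{1-\alpha})$, but the fraction in the last step of its proof simplifies to $(3-2^{2-\alpha})/(2-2^{1-\alpha})$. Our upper bound matches the corrected value for $C=\infty$ and $\alpha\le4$.

Csirik, D\'osa and K\'osz\'o~\cite{cdk} proved that $4/3$ is optimal for $\alpha=2$ and $C=\infty$. A student paper by Balla~\cite{balla} considers integer exponents without capacities. We have seen only part of its abstract, and we claim no priority for those special cases. First Fit with a load threshold has also been studied for other load-dependent costs~\cite{green,ls}.

Bin packing is the limit $b\to\infty$. Simchi-Levi~\cite{sl} showed that First Fit has absolute ratio at most $7/4$. We use the following sharper theorem of D\'osa and Sgall~\cite{ds}: \emph{if the items fit in $m$ bins, First Fit uses at most $\lfloor1.7m\rfloor$ bins}. Balogh et al.~\cite{ft} attained the optimal absolute ratio $5/3$ with the algorithm Five-Thirds. Our second algorithm is a variant of it. The idea of separating two items of total size below $3/4$, about once in four bins, and reserving the bin of the smaller one for a large item is theirs. A bound on the number of bins does not determine the power, so we change when reservations are made, allow them to be cancelled, and give a separate analysis.

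\subsection{Our Results}

Put $\beta=1-2^{1-\alpha}$ and $T=\min\{C,(b/\beta)^{1/\alpha}\}$. Let $R$ be the largest of
\[
R_1=\frac{b+f(T)}{2f(T/2)},\quad
R_2=\frac{b+2f(T)}{2f(T)},\quad
R_3=\frac{3f(T/2)}{2f(3T/4)},\quad
R_4=\frac{4f(T/2)+f(3T/4)}{3f(11T/12)}.
\]

\begin{theorem}\label{thm:main}
If $1<\alpha\le4$ or $C\le x^*$, the optimal competitive ratio of VMA with unboundedly many PMs is exactly $R$. In particular, for $C=\infty$ and $1<\alpha\le4$ it is $\frac32-\frac1{2(2^\alpha-1)}$.
\end{theorem}

Table~\ref{tab} gives examples. For $x^*<C$ and every $\alpha$, we also lower the leading constant in Theorem~10 of~\cite{vma} (Proposition~\ref{prop}). The exact ratio for $\alpha>4$ and $x^*<C$ remains open.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
Parameters & Earlier bounds & Exact ratio\\\hline
$\alpha=3,\ b=2,\ C\in\{2,\infty\}$ & $\rho\le\frac{17}{12}\bigl(1+\frac1{2\ell(D_s)}\bigr)$ \cite{vma} & $10/7$\\
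$\alpha=3,\ b=2,\ C=1$ & $\frac{20}{17}\le\rho\le\frac{17}2\bigl(1+\frac1{2\ell(D)}\bigr)$ \cite{vma} & $4/3$\\
$\alpha=2,\ C=\infty$ & $\rho=4/3$ \cite{cdk} & $4/3$\\\hline
\end{tabular}
\medskip
\caption{Instances of Theorem~\ref{thm:main}. The first two rows use the sample parameters of~\cite{vma}.}\label{tab}
\end{table}

\section{Preliminaries}\label{sec:pre}

Dividing loads by $T$ and power by $T^\alpha$, we assume $T=1$. Then $b\ge\beta$, that is, $f(1)\le2f(1/2)$, and equality holds if $C>1$. Sections~\ref{sec:pre} and~\ref{sec:on} assume the hypothesis of Theorem~\ref{thm:main}. Thus $\alpha>4$ implies $C=1$ and $b\ge\alpha-1$. We have $R\le5/3$, and $r=R-1$ satisfies
\begin{equation}\label{eq:r}
r\ge R_1-1=\frac{\beta}{2f(1/2)}=\frac{\beta}{2b+1-\beta},\qquad r\ge R_2-1=\frac b{2f(1)}.
\end{equation}
We write $x^+=\max\{x,0\}$.

\subsection{First Fit Lists}

A VM \emph{fits} on a PM if the resulting load is at most $1$. It is \emph{large} if it exceeds $1/2$, and \emph{small} otherwise. An \emph{FF list} is a list of PMs in which no VM fits on a PM that precedes its own. First Fit produces such a list. Conversely, it reproduces any FF list with loads at most $1$ when the VMs are presented PM by PM. A PM of the list is \emph{single} if it holds one VM, and \emph{shared} otherwise. The following facts are standard.

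\begin{observation}\label{obs}
In an FF list, any two loads sum to more than $1$. If a shared PM has load $u\le2/3$, every other shared PM has load above $1-u/2$. Hence at most one shared PM has load at most $2/3$, and any three or more shared PMs have average load above $2/3$.
\end{observation}

Indeed, the PM of load $u$ holds a VM of load at most $u/2$, and later shared PMs have load above $2(1-u)\ge1-u/2$.

Each of our algorithms maintains an FF list. A VM $x>1$, which is possible only if $C>1$, gets a PM to itself. Lowering it to $1$ reduces $P$ by $x^\alpha-1$ and $\OPT$ by at least as much. We therefore assume that no VM exceeds $1$. Let $\ell_1,\dots,\ell_k$ be the final loads of the algorithm, $V$ their sum, and $q$ the number of single PMs.

\begin{lemma}\label{lem:opt}
There is an integer $m\ge\max\{q,V\}$ such that $\OPT\ge mf(y)$, where $y=V/m$. Moreover, $y>1/2$ if $m\ge2$, and if $C=1$ the VMs can be packed into $m$ unit bins.
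\end{lemma}

\begin{proof}
For $C=1$, call $m$ admissible if the VMs can be packed into $m$ unit bins. For $C>1$, call it admissible if $m\ge\max\{q,V\}$. Among the admissible integers that minimize $mf(V/m)$, take the smallest.

For $C=1$ the bound on $\OPT$ is Jensen's inequality. For $C>1$, first replace each optimal PM of load $\ell>1$ by $\lfloor2\ell\rfloor$ equal loads. These lie in $[1/2,1]$ and $g(1/2)=g(1)$, so the power does not increase. A PM holding $j\ge2$ of the VMs of single PMs has $\ell>j/2$. Hence the new number of loads is admissible, and Jensen's inequality applies again.

Suppose that $m\ge2$ and $y\le1/2$. Then $m-1$ is admissible. Since $g(2y)\le g(y)$, also $g(V/(m-1))\le g(y)$, contrary to the choice of $m$. \qed
\end{proof}

We fix this $m$ and put $\delta=5m-3k$. The upper bound will follow from
\begin{equation}\label{eq:goal}
P\le R\,m\,f(y).
\end{equation}

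\begin{lemma}\label{lem:four}
Let $k>m$, and let $e$ be convex and nonincreasing on $[0,1]$. If all $k$ PMs form an FF list, then $\sum_i e(\ell_i)$ is at most the largest of
\begin{align*}
S_0&=e(0)+(k-1)e(1), & S_2&=m\,e(\tfrac12)+(k-m)e(\tfrac23),\\
S_1&=e(\tfrac13)+(k-1)e(\tfrac23), & S_3&=(m+1)e(\tfrac12)+(k-m-1)e(\tfrac34).
\end{align*}
The same holds if some PMs of load at least $3/4$ lie outside the list, provided that each of them contributes $e(3/4)$ instead of $e(1)$ to $S_0$.
\end{lemma}

\begin{proof}
It suffices to bound the loads from below by a convex combination of the four load vectors, suitably permuted. If some load is $z\le1/3$, the other loads in the list exceed $1-z$, and we combine the vectors of $S_0$ and $S_1$.

Otherwise mark $k-m$ PMs that are not single. Let $u$ be the least marked load, capped at $2/3$. The other marked loads are at least $1-u/2$. If $u\le1/2$, the unmarked loads exceed $1-u$, and we combine $S_0$ and $S_3$ with weights $1-2u$ and $2u$.

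If $u>1/2$, let $z$ be the least unmarked load, capped at $1/2$. The other unmarked loads are at least $1-z$. These bounds are affine in $(z,u)$, which lies in the triangle with corners $(\frac13,\frac23)$, $(\frac12,\frac23)$ and $(\frac12,\frac12)$. The corners give $S_1$, $S_2$ and $S_3$.

In every case, a PM outside the list is assigned a lower bound of at most $3/4$. \qed
\end{proof}

\subsection{The Power Function}

Write $f(x)=b+x-\beta w(x)$. With $\theta=\log_2(1/x)$ we have $w(x)=x\,(1-(1-\beta)^\theta)/\beta$. For $1/2\le x\le1$ this is a power series in $\beta$ with nonnegative coefficients, beginning with $x\theta(1+(1-\theta)\beta/2)$. Hence
\begin{equation}\label{eq:w}
w(\tfrac14)=\tfrac12-\tfrac\beta4,\quad w(\tfrac12)=\tfrac12,\quad w(\tfrac23)\ge0.389+0.08\beta,\quad w(\tfrac34)\ge0.311+0.09\beta .
\end{equation}
If $\alpha\le4$, then $\beta\le7/8$, and so $w(x)\le W(x):=\frac87(x-x^4)$ on $[1/2,1]$. In particular, $w\le1/2$ on $[3/4,1]$ for these exponents.

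\begin{lemma}\label{lem:num}
Let $\alpha\le4$ and $1/2\le y\le1$. Then $\kappa b+y+\sigma\beta\le Rf(y)$ in each of the following cases:
\begin{itemize}
\item[(a)] $\kappa=1$ and $\sigma\le\min\{0,y-\frac23\}$;
\item[(b)] $y\ge\frac23$, $1\le\kappa\le\frac43$ and $\frac53(\kappa-1)+\sigma\le2y-\frac{13}9$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $Z=\frac53(\kappa-1)+\sigma+W(y)$, $N_1=(35+24y^4)/73$ and $N_2=5y/6$. The functions $N_1-W$ and $N_2-W$ are convex. Their rounded (value, slope) pairs are $(0.0082,0.601)$ and $(0.0194,1.045)$ at $y=2/3$, and $(0.1872,1.985)$ and $(0.2412,2.120)$ at $y=0.81$. On $[1/2,1]$, the first two tangents lie above $\min\{0,y-\frac23\}$ and the last two lie above $2y-\frac{13}9$. Thus $Z\le\min\{N_1,N_2\}$.

It suffices to show that $(\kappa-1)b+(\sigma+W)\beta\le rf(y)$. If $b\le\frac53\beta$, the left side is at most $\beta Z$. By~\eqref{eq:r} and monotonicity in $b$,
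\[
\frac{rf(y)}\beta\ge\frac{f(y)}{2f(1/2)}\ge\frac{y+(\frac53-W)\beta}{1+\frac73\beta}\ge\min\{y,N_1\}\ge Z .
\]
The third inequality evaluates a monotone fraction at $\beta=0$ and $\beta=7/8$. If $b\ge\frac53\beta$, the left side is at most $b\max\{\kappa-1,\frac35Z\}$, and in the same way
\[
\frac{rf(y)}b\ge\frac{f(y)}{2f(1)}\ge\frac{y+(\frac53-W)\beta}{2+\frac{10}3\beta}\ge\min\Bigl\{\frac y2,\frac{73}{118}N_1\Bigr\}.
\]
This is at least $\frac35Z$, and it is at least $1/3$ when $y\ge2/3$. \qed
\end{proof}

Most instances will be handled by a tangent at $y_0=11/12$. Let $G=f'(y_0)$. Put $\lambda=RG$ if $\alpha\le4$, and $\lambda=R_4G$ otherwise. Define $e_0(x)=f(x)-\lambda x$ and
\[
e(x)=\begin{cases}\max\{e_0(x),e_0(1)\}&\text{if }\alpha\le24,\\ e_0(\min\{x,3/4\})&\text{if }\alpha>24.\end{cases}
\]
We abbreviate
\[
E=e(\tfrac23),\qquad d=e(\tfrac12)-E,\qquad \eta=E-e(\tfrac34),\qquad Q=e(\tfrac14)-e(\tfrac12).
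\]

\begin{lemma}\label{lem:e}
The function $e$ is convex and nonincreasing on $[0,1]$, and it equals $e_0$ on $[0,3/4]$. It satisfies
\begin{equation}\label{eq:e}
e(0)+3e(1)\le4e(\tfrac12),\qquad 4Q\le9d,\qquad 3Q\le5(d+\eta),\qquad 2\eta\le d\le6\eta .
\end{equation}
Moreover, $e(3/4)<0$ if $C>1$, and $e(3/4)\ge0$ if $\alpha>4$. If $\alpha>24$, then $E>10(d-\eta)+12$.
\end{lemma}

\begin{proof}
Let $\alpha\le24$ and $\Lambda=(\lambda-1)/\beta$, so that $e_0(x)=b-\beta(\Lambda x+w(x))$. We first show that
\begin{equation}\label{eq:L}
\Lambda\ge\max\{2+0.6\beta,\ 4w(3/4)\}.
\end{equation}
Suppose that $\alpha\le4$. As a function of $\beta$, we have $G=\alpha(1-\beta)^\gamma$, where $\gamma=\log_2(12/11)$ and $\alpha=1-\log_2(1-\beta)$. Its slope at $0$ is $1/\ln2-\gamma>1.3$, and
\[
G''=(1-\beta)^{\gamma-2}\Bigl(\frac{1-2\gamma}{\ln2}-\gamma(1-\gamma)\alpha\Bigr)\ge\alpha(1.08-0.11\alpha)\ge0.96 .
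\]
So $G\ge1+1.3\beta+0.48\beta^2$. This quadratic exceeds both $(0.7+0.12\beta)(1+\frac73\beta)$ and $(0.7+0.12\beta)(1.2+2\beta)$, since both differences have negative discriminant. Comparing $b$ with $\frac53\beta$ in~\eqref{eq:r} gives $r\ge\beta/\max\{1+\frac73\beta,\,1.2+2\beta\}$. Hence $\lambda=G+rG\ge1+2\beta+0.6\beta^2$, which gives~\eqref{eq:L}.

For $\alpha>4$ we have $b\ge3$ and $y_0^\alpha<0.71$, so $R_4>4/3$. Also $G>3$ for $4\le\alpha\le24$, by log-concavity in $\alpha$ and the two endpoint values. Thus $\Lambda\ge3$, and~\eqref{eq:L} follows from $w(3/4)\le3/4$.

The bound $\Lambda\ge4w(3/4)$ says that $e_0(1)\le e_0(3/4)$, which gives the first assertion. By~\eqref{eq:w}, the first three inequalities in~\eqref{eq:e} follow from $\Lambda\ge2$, $\Lambda\ge1.998+0.56\beta$ and $\Lambda\ge1.89+0.6\beta$, respectively. Convexity gives $2\eta\le d$. For the last inequality, view $-e_0'$ as a function $\varphi$ of $t=\ln(y_0/x)$. It is concave, increasing, and nonnegative at $0$. On $[\frac12,\frac34]$ we have $t<0.61$, and the mean of $t\ge1-x/y_0$ over $[\frac23,\frac34]$ is at least $5/22>0.61/3$. Hence $d\le\varphi(0.61)/6$ and $\eta\ge\varphi(0.61)/36$.

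For $\alpha>24$ we have $\lambda<5.5$ and $b>23$. Since $(9/11)^{23}<0.01$, we have $0.99\lambda\le-e_0'\le\lambda$ on $[0,3/4]$. This gives the first assertion and~\eqref{eq:e}. It also gives $E>19$ and $10(d-\eta)<5$.

If $C>1$, then $b=\beta$, and~\eqref{eq:L} gives $e(3/4)<0$. Finally let $\alpha>4$, $Y=y_0^\alpha$ and $U=(3/4)^\alpha\ge4\cdot2^{-\alpha}$. Then $e(3/4)\ge0$ follows from
\[
\frac{5b+2U}{b+U}\cdot\frac{\alpha Y}{b+Y}\le\frac{11}3 .
\]
The product decreases in $b\ge3$, so take $b=\alpha-1$. The first factor then increases with $\alpha$ and the second decreases. The product is at most $4.8\cdot0.763$ for $\alpha\le4.6$, and at most $5\cdot0.723$ for $\alpha\ge4.6$. Both values are below $11/3$. \qed
\end{proof}

By convexity and~\eqref{eq:e}, we have $e(1/3)-E\le d+\frac23Q\le\frac52d$. The tangent at $y_0$ and the definition of $R_4$ give $Rf(y)\ge\lambda y+\bar e$, where
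\[
3\bar e=4e(\tfrac12)+e(\tfrac34)=5E+4d-\eta .
\]
Put $\Sigma=\sum_i(e(\ell_i)-E)$, and for a real number $A$ consider the inequality
\begin{equation}\label{eq:A}
3\Sigma\le\delta A+m(4d-\eta).
\end{equation}
For $A=E$ it says that $\sum_ie(\ell_i)\le m\bar e$. If $\alpha\le24$, then $e\ge e_0$, so \eqref{eq:A} with $A=E$ implies~\eqref{eq:goal}.

\section{Online Analysis}\label{sec:on}

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lb}
If $\alpha\le4$ or $C\le x^*$, no online algorithm has competitive ratio below $R$.
\end{theorem}

\begin{proof}
By \emph{sand} we mean VMs of load $\varepsilon$, where $1/\varepsilon$ is a multiple of $4$. We omit terms that vanish with $\varepsilon$. The adversary starts with sand and stops if a second PM is opened for it. If the first PM then has load $x<1$, the ratio is at least $1+b/f(x)$.

For $R_1$, the sand continues until a second PM is opened. If this never happens, the ratio is unbounded. If $x<1$, the ratio is at least $1+b/f(1)\ge R_1$. If $x\ge1$, it is at least $(b+f(x))/(2f(x/2))$, which increases with $x$ and equals $R_1$ at $x=1$.

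If $C>1$, then $R=R_1$. Indeed, in this case $\alpha\le4$, $b=\beta$ and $R_1=(1+2\beta)/(1+\beta)\ge R_2$. Also $g\le1+\beta$ on $[\frac12,1]$ and $g\ge1+\beta/2$ on $[\frac34,1]$, so $R_3,R_4\le(1+\beta)/(1+\beta/2)\le R_1$. We may therefore assume $C=1$.

For $R_2$, release sand of total load $2\varepsilon$ and then two VMs of load $1-\varepsilon$. For $R_3$, release sand of total load $1/2$ and then two VMs of load $1/2+\varepsilon$. Stopping during the sand gives ratio at least $2>R_2$ in the first input, and at least $1+b/f(1/2)\ge R_3$ in the second. Otherwise the algorithm uses three PMs, while two balanced PMs suffice. The ratios are then at least $R_2$ and $R_3$.

For $R_4$, release sand of total load $3/4$. Stopping gives ratio at least $1+b/f(3/4)\ge R_4$. Next release two VMs of load $1/4+\varepsilon$. If they are put together, release three VMs of load $1/2+\varepsilon$, which forces power $f(\frac34)+4f(\frac12)$. If they are separated, release two VMs of load $3/4$. This forces power $3f(\frac34)+2f(\frac14)$, which is no smaller by convexity. In both cases the sand can be used to balance the input on three PMs of load $11/12$. \qed
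\end{proof}

\subsection{Upper Bounds}

If $E\le10(d-\eta)$, we use First Fit with load limit $1$. Otherwise $e(3/4)>0$, so $C=1$, and we use the following algorithm.

\medskip\noindent\textbf{First Fit with Reservations (FFR).} Each PM is either in the list or \emph{reserved}. A reserved PM is \emph{waiting} if it holds only one VM. The words single and shared refer only to PMs in the list. A single PM with a small VM is called the \emph{tail}. Let $s$ be the current number of reserved PMs. A VM $x$ is placed by the first rule that applies.
\begin{enumerate}
\item If $x$ is large and fits on a waiting PM, put it there.
\item Suppose that $x$ fits on no PM of the list. If $x\le1/4$ and some PM is waiting, put $x$ on it, cancel its reservation and append it to the list. Otherwise put $x$ on a new PM at the end of the list, but in front of the tail if there is one.
\item Suppose that the first PM of the list on which $x$ fits is the tail, with VM $z$, and that $x,z>1/4$ and $x+z<3/4$. Suppose also that there are at least $\max\{4,4s+1\}$ shared PMs, one of which has load at least $3/4$. Put $x$ on a new PM. Of the PMs holding $x$ and $z$, reserve a lighter one and make the other the tail.
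\item Put $x$ on the first PM of the list on which it fits.
\end{enumerate}
Each rule preserves the FF list and keeps the tail, which is unique, in the last position.

\begin{theorem}\label{thm:ub}
If $\alpha\le4$ or $C\le x^*$, the algorithm chosen above is $R$-competitive.
\end{theorem}

Theorems~\ref{thm:lb} and~\ref{thm:ub} give Theorem~\ref{thm:main}. The rest of this section proves~\eqref{eq:goal}.

\subsubsection{Cases common to both algorithms.}

\begin{lemma}
Inequality~\eqref{eq:goal} holds if $m\le2$ or $k\le m$.
\end{lemma}

\begin{proof}
If $m\le2$, then $V\le2$, so no reservation is ever made and $k\le2m-1$. The case $m=1$ is immediate. Let $m=2$ and $v=V-1\in(0,1]$. If $k=2$, then $P\le f(1)+f(v)$. The difference $2Rf(\frac{1+v}2)-f(1)-f(v)$ increases with $v$, and it is nonnegative at $0$ because $R\ge R_1$.

If $k=3$, then $v>1/2$ and every load is below $v$, so $P\le2f(v)+f(1-v)$. Let $F(v)=2f(v)+f(1-v)-2Rf(\frac{1+v}2)$. The quotient $F'(v)/f'(\frac{1+v}2)$ increases with $v$. Hence $F$ is largest at $v=1/2$ or $v=1$, where it is nonpositive because $R\ge R_3$ and $R\ge R_2$.

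Now let $m\ge3$ and $k\le m$. If $\alpha>4$, then $P\le m(b+1)\le\frac43mb\le Rmf(y)$. Let $\alpha\le4$. Convexity gives
\begin{equation}\label{eq:tent}
P\le kb+V-\beta\sum_i\min\{\ell_i,1-\ell_i\}.
\end{equation}
Suppose that no PM is waiting. Then all loads but one exceed $1/2$, and the sum is at least $(k-1-V)^+$. Since $b\ge\beta$, we get $P\le mb+V-\beta(m-1-V)^+$.

Suppose instead that $n\ge1$ PMs are waiting. By Rule~3, each has load above $1/4$, and $k\ge n+1+\max\{4,4n-3\}\ge3(1+n/2)$. The sum is then at least $(k-1-n/2-V)^+\ge(2k/3-V)^+$.

In both cases $P/m\le b+y-\beta(\frac23-y)^+$, and Lemma~\ref{lem:num}(a) applies. \qed
\end{proof}

From now on, $k>m\ge3$.

\begin{lemma}\label{lem:nowait}
Suppose that no PM is waiting at the end. Then~\eqref{eq:A} holds in each of the following cases: $\delta=0$; $\delta>0$ and $A\ge\eta$; $-m/10\le\delta<0$ and $A\le10(d-\eta)$.
\end{lemma}

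\begin{proof}
Reserved PMs have load above $3/4$, and the list has at least four PMs. Apply Lemma~\ref{lem:four}. By~\eqref{eq:e}, $S_0-kE\le4d-(k-4)\eta$ and $S_1-kE\le\frac52d$. Hence $S_0\le S_3$ and $S_1\le S_2$, so
\[
\Sigma\le\max\{md,\ (m+1)d-(k-m-1)\eta\}.
\]
For these two terms, \eqref{eq:A} reduces to
\[
\delta A+m(d-\eta)\ge0\qquad\text{and}\qquad\delta(A-\eta)+(m-3)(d+\eta)\ge0 .
\]
Both hold in the first two cases. In the third case the first inequality holds. There $m\ge10$ and $k-m\ge7$, so $d\le6\eta$ shows that the maximum is $md$. \qed
\end{proof}

\subsubsection{Upper bound for First Fit.}

\begin{lemma}
If $E\le10(d-\eta)$, First Fit satisfies~\eqref{eq:goal}.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:e}, $\alpha\le24$. If $e(3/4)\ge0$, then $C=1$ and $E\ge\eta$. The theorem of D\'osa and Sgall gives $\delta\ge-m/10$, so Lemma~\ref{lem:nowait} applies with $A=E$.

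Assume now that $e(3/4)<0$, so that $\alpha\le4$. We have $4k<7m$. This is clear if $k\le m+2$, and otherwise it follows from $m\ge V>m/2+\frac23(k-m)$.

Let $m=3$. If $k=5$, then $\delta=0$ and Lemma~\ref{lem:nowait} applies. If $k=4$, let $z$ be the least load, capped at $1/2$. Then $V\ge3-2z\ge2$, and the sum in~\eqref{eq:tent} equals $3-V+2z\ge2(3-V)$. So $P/3\le\frac43b+y-2\beta(1-y)$, and Lemma~\ref{lem:num}(b) applies.

Let $m\ge4$. Put
\[
\lambda_1=\max\{g(1),g(\tfrac34)\},\quad e_1(x)=\max\{f(x)-\lambda_1x,\ f(1)-\lambda_1\},\quad\psi(x)=Rf(x)-\lambda_1x .
\]
The function $e_1$ is convex and nonincreasing, with $e_1(0)=b$, $e_1(3/4)=0$ and $\mu:=e_1(1/2)=f(1/2)-\lambda_1/2\ge0$. It suffices to show that $\sum_ie_1(\ell_i)\le m\psi(y)$. We claim that
\begin{equation}\label{eq:psi}
4\psi(y)\ge b+3e_1(1)\qquad\text{and}\qquad4\psi(y)\ge5\mu .
\end{equation}
Given the claim, apply Lemma~\ref{lem:four} to $e_1$. We have $S_0\le4\psi(y)$. Since $e_1(2/3)\le\mu/3$, we also have $S_2,S_3\le\frac54m\mu$. By convexity,
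\[
S_1\le\tfrac13(b+3e_1(1))+\tfrac83\mu+(k-4)\tfrac\mu3\le\frac{4k+36}{15}\,\psi(y)\le m\psi(y).
\]
The last step uses $k\le6$ for $m=4$, and $4k<7m$ for $m\ge5$.

The first inequality in~\eqref{eq:psi} says that $b+\frac34+\lambda_1(y-\frac34)\le Rf(y)$. We have $1+\beta\le\lambda_1\le1+\frac43b$. So the left side is at most $b+y+\beta(y-\frac34)$ for $y\le\frac34$, and at most $\frac43yb+y$ for $y\ge\frac34$. Lemma~\ref{lem:num} covers both expressions. For the second inequality we distinguish two cases.

\emph{Case 1: $\lambda_1=g(1)$.} Then $b\le4\beta w(3/4)\le2\beta$, and
\[
\lambda_1y+\tfrac54\mu=(y+\tfrac58)b+y-\tfrac58\beta .
\]
This is at most $b+y+(2y-\frac{11}8)\beta$ for $y\le\frac23$, and at most $\frac54b+y+(2y-\frac{15}8)\beta$ for $y\ge\frac23$. Again Lemma~\ref{lem:num} covers both.

\emph{Case 2: $\lambda_1=g(3/4)$.} From $R\ge R_3$ and $R\ge R_4$ we get $\psi(\frac34)=\frac34r\lambda_1\ge\frac32\mu$ and $\psi(y_0)\ge\frac43\mu$. Hence $\psi(\frac12)=R\mu+r\lambda_1/2\ge2\mu$. Since $e(3/4)<0$, we have $\lambda>\lambda_1$, so $\psi$ increases beyond $y_0$.

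Next, $16\mu\ge16(f(\frac12)-2f(\frac34)+f(1))$. The right side is a weighted mean of $f''$ over $[\frac12,1]$, with weights symmetric about $3/4$. On $[\frac12,y_0]$, the function $f''$ is at most $3/2$ times this mean. For $\alpha\notin(2,3)$ this follows from Jensen's inequality, and for $2<\alpha<3$ from $x\le x^{\alpha-2}\le1$. Thus $\psi''\le40\mu$ on $[\frac12,y_0]$. Linear interpolation on $[\frac12,\frac34]$ or on $[\frac34,y_0]$ now bounds $\psi$ from below by
\[
\mu\bigl(\tfrac32+\tfrac t2-\tfrac54t(1-t)\bigr)\qquad\text{or}\qquad\mu\bigl(\tfrac43+\tfrac t6-\tfrac59t(1-t)\bigr)
\]
for some $t\in[0,1]$. Both are at least $\frac54\mu$. \qed
\end{proof}

\subsubsection{The assignment produced by FFR.}

Put $p_j=\max\{4,4j-3\}$. The rules give the following facts.
\begin{itemize}
\item[(F1)] Number any set of currently reserved PMs in order of reservation. The first VM $a_j$ of the $j$th one lies in $(\frac14,\frac38)$. When that PM was reserved, at least $p_j$ shared PMs had load above $1-a_j$.
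\item[(F2)] The VM of a waiting PM fits on no single PM that holds a large VM. For older single PMs this is Rule~3, and for newer ones it is Rule~1.
\item[(F3)] While some PM is waiting, all loads exceed $1/4$, by Rules~2 and~3.
\end{itemize}

\begin{lemma}\label{lem:wait}
Suppose that $n\ge1$ PMs are waiting at the end, and put $t=k-5n$. Then $k\ge p_n+n+1$, so $t\ge-2$. For every convex nonincreasing function $e$, with $E,d,\eta,\Sigma$ defined from it as above,
\[
\Sigma\le(n+1)\bigl(e(\tfrac13)-E\bigr)+j\bigl(e(\tfrac14)-e(\tfrac13)\bigr)-N\eta+6\epsilon d\,t^+
\]
for some integer $0\le j\le n+1$ and some $0\le\epsilon<1/24$. Here $N=\min\{2j+1,k-n-1\}$, and $\epsilon=0$ if $j>0$.
\end{lemma}

\begin{proof}
Let $q'$ be the number of single PMs with a large VM. Counting also the shared PMs and the tail left when the last waiting PM was reserved gives $k\ge p_n+n+1+q'$. In particular, $q'-n\le t$.

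Apart from these $q'$ PMs, the list has at most two loads not exceeding $2/3$: the tail and one shared PM. If both exist, their sum exceeds $1$. So, once loads below $1/3$ are raised to $1/3$, they contribute at most $e(1/3)-E$ to $\Sigma$ in total.

Suppose that all loads exceed $1/3$, and let $1/3+\epsilon$ be the least waiting load. Each waiting PM contributes at most $e(1/3)-E-6\epsilon d$. By~(F2), each of the $q'$ single PMs contributes at most $6\epsilon d$. Some shared PM has load at least $3/4$ and contributes at most $-\eta$. This proves the bound with $j=0$.

Otherwise all $q'$ single PMs have load above $2/3$. For $\theta\in(\frac14,\frac13)$, let $j(\theta)$ count the loads below $\theta$, and let $N(\theta)$ count those above $1-\theta$. Interpolate $e$ linearly on $[\frac14,\frac13]$ and on $[\frac23,\frac34]$. By~(F3), $\Sigma$ is at most the mean over $\theta$ of the stated bound, taken with $j(\theta)$, $N(\theta)$ and $\epsilon=0$. If a load in the list is below $\theta$, then $N(\theta)\ge k-n-1$. If not, $N(\theta)\ge2j(\theta)+1$. This follows from~(F1) when $j(\theta)\ge1$, and from the shared PM of load at least $3/4$ when $j(\theta)=0$. Choose the $\theta$ that gives the largest bound. \qed
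\end{proof}

Call a PM \emph{heavy} if its load exceeds $\max\{y,y_0\}$, and let $H$ be the number of heavy PMs. For $\alpha\le24$ we need only the conclusion $\delta\ge0$ of the next lemma.

\begin{lemma}\label{lem:pack}
FFR satisfies $H\le4\delta$. In particular, $\delta\ge0$.
\end{lemma}

\begin{proof}
Fix a packing of the VMs into $m$ unit bins. Unless stated otherwise, we count the load of a heavy PM as $3/4$. The resulting total $\bar V$ satisfies
\[
\bar V\le(m-H)y+\tfrac34H\le m-H/4,
\]
strictly if $H>0$.

\emph{Case 1: some PM is waiting.} Apply Lemma~\ref{lem:wait} to the function $-\min\{x,3/4\}$. Since $N\ge j+1$, we get $15\bar V\ge9k+t-\frac{15}4-15\epsilon t^+$. Therefore
\[
3\delta\ge\tfrac{15}4(H-1)+t-15\epsilon t^+,
\]
strictly if $H>0$. Here $t\ge-2$, $15\epsilon<5/8$ and $\delta\equiv2t\pmod5$. It follows that $\delta\ge-1$. If $\delta=-1$, then $t\ge2$ and the right side exceeds $-3$, a contradiction. If $\delta=0$, then $t\ge0$, and so $H=0$. If $\delta\ge1$, then $H\le1+\frac4{15}(3\delta+2)\le4\delta$.

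\emph{Case 2: no PM is waiting, and at most two loads are below $3/5$.} Either all loads but one are at least $3/4$, or the two lightest PMs are in the list and are not heavy. As $k\ge4$, in both cases $5\bar V>3k-1$. Hence $H\le\delta$.

In the remaining cases no PM is waiting, and at least three loads in the list are below $3/5$. Then all loads exceed $2/5$, and some single PM holds a large VM below $3/5$. A \emph{head} is a VM in the list that is alone on its PM or is at least $3/5$. No two heads fit in one bin, so their number is $h=m-\nu$ with $\nu\ge0$. A PM without a head is \emph{thin} if its load is below $3/4$. Thin PMs are shared. Let $c$ be their number.

We sum $3-4\ell$ over the PMs, using Observation~\ref{obs}. The PMs with heads contribute less than $h$, or less than $h+1$ together with one thin PM. Two thin PMs have total load above $5/4$, and $c\ge3$ thin PMs contribute less than $c/3$. All other PMs contribute at most $0$. So $3k<4\bar V+h+\max\{1,c/3\}$, which gives
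\begin{equation}\label{eq:thin}
H+\nu<\delta+\max\{1,c/3\}.
\end{equation}
If $c\le3$, then $H\le\delta$. Assume that $c\ge4$.

Let $X$ be the last thin PM in the list. Its VMs exceed $1/4$, so it has exactly two, both small. It was the tail when it received the second, at some time $\tau$. Every PM in front of $X$ had load above $5/8$ at that time, so those without a head were already shared. No reservation is cancelled after $\tau$, because VMs of load at most $1/4$ fit on $X$. Rule~3 was not used at time $\tau$, for one of two reasons.

\emph{Case 3: at time $\tau$, no shared PM had load at least $3/4$.} Then all reservations come after $\tau$. Inserting the reserved PMs directly behind $X$ gives an FF list, since their loads exceed $3/4$ and all VMs behind $X$ exceed $1/4$. By the theorem of D\'osa and Sgall, $\delta\ge-m/10$.

There are $K=k-h=(2m-\delta)/3+\nu$ PMs without a head. Each of them except the first holds two VMs above $1/4$. We mark two such VMs on each. On the PMs up to $X$, these are the two VMs held just after time $\tau$. A bin contains at most one marked VM if it has a large head, at most two if it has the VM of the tail, and at most three if it has no head. Thus
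\begin{equation}\label{eq:count}
2(K-1)\le h+1+3\nu,
\end{equation}
which is equivalent to $m\le9+2\delta$. Together with $\delta\ge-m/10$, this gives $\delta\ge0$. Moreover $c\le K\le6+\delta+\nu$, so~\eqref{eq:thin} gives $H<2+\frac43\delta$. This suffices if $\delta\ge1$.

Suppose that $\delta=0$ and some PM is heavy. If it had a head, \eqref{eq:thin} would improve by $1$, contradicting $c\le6+\nu$. So it has no head, and $c\le K-1$. Now~\eqref{eq:thin} gives $m>6+3\nu$. Since $3$ divides $m$, we get $m=h=9$ and $K=6$. Thus~\eqref{eq:count} is tight. The VM $z$ of the tail shares a bin with two marked VMs $x$ and $x'$. Every other marked VM shares a bin with a large head, and is therefore below $z$.

We now use true loads. The PMs other than the chosen heavy one have total load below $8$, and those with heads have total load above $z+8(1-z)$. So the five remaining PMs have total load $\Theta<7z$. There are three possibilities.
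\begin{itemize}
\item One of $x,x'$ lies behind $X$. Both are below $3/4-z$, so $\Theta\ge5(z+\frac14)>7z$.
\item Both lie on the same PM, not behind $X$. Its load just after time $\tau$ was $u=x+x'\in(\frac12,1-z]$. Observation~\ref{obs} gives $\Theta\ge u+4(1-u/2)\ge3+z\ge7z$.
\item They lie on different PMs, neither behind $X$, say with $x$ on the earlier one. At time $\tau$ that PM had load below $x+z$, so $x'$ fitted on it.
\end{itemize}
Each is a contradiction.

\emph{Case 4: at time $\tau$, some shared PM $B$ had load at least $3/4$.} Let $s$ be the number of reserved PMs at that time. Let $\mathcal P$ consist of the PMs other than $B$ that are shared just after $\tau$. It contains all thin PMs, and $4\le|\mathcal P|\le\max\{3,4s\}$. Hence $s\ge1$ and $p_s\le|\mathcal P|\le4s$.

In this case we count the load of a heavy reserved PM as $5/6$. Let $H'$ be the number of such PMs and $L\le m$ the number of large VMs. The \emph{weight} of a PM is four times its counted load, plus $1$ if it holds a large VM. The total weight is at most $4m+L-H+H'/3$.

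By~(F1) and $p_j-3\ge j$, we can match the $s$ reserved PMs to distinct members of $\mathcal P$ of load above $\max\{1-a_j,\frac23\}$. Each pair has counted load above $3/2$. At least three members of $\mathcal P$ are unmatched, and their average counted load exceeds $2/3$. Here Observation~\ref{obs} applies to counted loads, because $c\ge4$ forces every shared load above $1/2$. So $\mathcal P$ and the $s$ reserved PMs together weigh more than
\[
3(|\mathcal P|+s)+\tfrac13(4s-|\mathcal P|).
\]
Every other PM except the tail weighs at least $3$. The tail and one other single PM weigh more than $5$ together. The total weight thus exceeds $3k-1$, and
\[
H-H'/3+(m-L)<\delta+1 .
\]
This gives $\delta\ge0$, and $H\le4\delta$ if $\delta\ge1$.

Suppose that $\delta=0$ and $H\ge1$. Then $H=H'=1$ and $L=m$, and the lower bound $3k-1$ cannot be raised by $1/3$. Consequently the tail exists, $|\mathcal P|=4s$, and no reservation follows $\tau$. Also no shared PM holds a large VM: in $\mathcal P$ this would add $1$, and outside $\mathcal P$ the PM would weigh at least $3.4$. So the shared PMs and the tail number $k-m=2m/3\ge4s+2$.

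If $s=1$, the VM of the tail must share a bin with the large VM of the heavy reserved PM. That VM exceeds $\frac{11}{12}-\frac38=\frac{13}{24}$, so the tail has load below $\frac{11}{24}$. The other $m-1$ single PMs then weigh more than $3+\frac16$ each. This raises the lower bound by more than $1/3$, a contradiction.

If $s\ge2$, all members of $\mathcal P$ are thin. Otherwise we could remove one of load at least $3/4$ from $\mathcal P$ and repeat the estimate, gaining $1/3$. Hence $B$ and the first thin PM are the only shared PMs that can hold a VM of load at most $1/4$. There are therefore at least $2(2m/3-3)+1+s$ small VMs above $1/4$. Every bin contains a large VM, and so at most one of these. Thus $m\le9$, which contradicts $2m/3\ge4s+2$. \qed
\end{proof}

\subsubsection{Upper bound for FFR.}

\begin{lemma}\label{lem:ffr}
FFR satisfies~\eqref{eq:A} with $A=10(d-\eta)$.
\end{lemma}

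\begin{proof}
We have $\delta\ge0$ and $A\ge5d$. If no PM is waiting, Lemma~\ref{lem:nowait} applies. Otherwise we use Lemma~\ref{lem:wait}. By~\eqref{eq:e},
\[
3\bigl(e(\tfrac13)-E\bigr)\le8d-\eta\qquad\text{and}\qquad3\bigl(e(\tfrac14)-E-2\eta\bigr)\le8d-\eta .
\]
If $N=2j+1$, it follows that
\[
3\Sigma\le(n+1)(8d-\eta)-3\eta+\tfrac34d\,t^+\le\bigl(\max\{4,3n\}+t^+/4\bigr)(4d-\eta).
\]
It suffices to show that the first factor on the right is at most $m+\delta=3n+(3t+6\delta)/5$. For $n\ge2$ this is clear if $t\ge0$, and $t<0$ forces $\delta\ge1$. For $n=1$ it is clear if $t\ge3$, and the remaining values $t\in\{1,2\}$ force $\delta\ge2$.

If $N<2j+1$, then $\epsilon=0$ and $k<3n+4$. So $(n,k)$ is $(1,6)$, $(2,8)$ or $(2,9)$. Since $e(1/4)-E\le\frac{13}4d$,
\[
3\Sigma\le\tfrac{39}4(n+1)d-3(k-n-1)\eta .
\]
For $n=1$ we have $m\ge4$ and $\delta\ge2$, so the right side of~\eqref{eq:A} is at least $26d-4\eta$. For $n=2$ we have $m\ge5$ and $\delta\ge1$, so it is at least $30d-15\eta$. Both bounds suffice. \qed
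\end{proof}

\begin{lemma}
If $E>10(d-\eta)$, FFR satisfies~\eqref{eq:goal}.
\end{lemma}

\begin{proof}
Since $\delta\ge0$, Lemma~\ref{lem:ffr} gives~\eqref{eq:A} with $A=E$. This settles $\alpha\le24$.

For $\alpha>24$, Lemma~\ref{lem:e} allows $A=E-12$, so $\sum_ie(\ell_i)\le m\bar e-4\delta$. Let $\Gamma(x)=f(x)-f(y_0)-G(x-y_0)$ for $x\ge y_0$, and $\Gamma(x)=0$ otherwise. On $[0,1]$, the function $\Gamma$ is nondecreasing and at most $1$, and $e_0\le e+\Gamma$. At most $\frac{12}{11}m\le R_4m$ loads exceed $y_0$, and those that are not heavy are at most $y$. By Lemma~\ref{lem:pack},
\[
P\le\lambda V+m\bar e-4\delta+R_4m\Gamma(y)+H\le m\bigl(\lambda y+\bar e+R_4\Gamma(y)\bigr)\le R_4mf(y).
\]
This proves the lemma and completes the proof of Theorem~\ref{thm:ub}. \qed
\end{proof}

\section{Discussion}\label{sec:dis}

\textbf{Large instances.} The ratio $R$ is forced by inputs that need only a few PMs. For large inputs, the next bound is also useful. Its factor is strictly below the leading constant $g(x^*/2)/g(x^*)$ in Theorem~10 of~\cite{vma}, because $x^*/2<T/2\le x^*$. In the first row of Table~\ref{tab}, the constant drops from $17/12$ to less than $1.13$.

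\begin{proposition}\label{prop}
For every $\alpha>1$ and $x^*<C$, First Fit with load limit $T$ satisfies $P\le\frac{g(T/2)}{g(x^*)}\OPT+b$.
\end{proposition}

\begin{proof}
As before, we may assume that no VM exceeds $T$. All loads but one lie in $[T/2,T]$, where $g\le g(T/2)$. A load $\ell<T/2$ costs at most $b+g(T/2)\ell$. Finally, $\OPT\ge g(x^*)V$. \qed
\end{proof}

\textbf{Large exponents with large capacity.} Theorem~\ref{thm:main} needs some restriction on the parameters. Take $\alpha=13$, $C=\infty$ and $T=1$, so that $R=R_1<3/2$. Release sand of total load $3/2$. By the calculation in Theorem~\ref{thm:lb}, an $R$-competitive algorithm opens its second PM when the first has load $1+o(1)$. It cannot open a third, because $(f(1)+2b)/(2f(3/4))>1.9$. Up to vanishing terms, its loads are therefore $1+u$ and $1/2-u$ with $u\ge0$.

Now release five VMs of load $1/2$. The convex function $f(x)-2f(1/2)x$ is negative only on $(1/2,1)$. The only possible load in that interval is $1-u$, and its contribution is offset by the load of at least $1+u$. Hence $P\ge8f(1/2)$, while $\OPT\le5f(4/5)$. The ratio exceeds $1.51$, so no algorithm is $R$-competitive for these parameters.

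\section{Conclusions}

With an unbounded supply of PMs, the optimal strict deterministic ratio of online VMA is $\max\{R_1,R_2,R_3,R_4\}$ whenever $1<\alpha\le4$ or $C\le x^*$. Depending on the parameters, it is attained by First Fit with a load limit or by First Fit with Reservations. We have not determined the ratio when $\alpha>4$ and $x^*<C$, nor the optimal asymptotic and randomized ratios.

\end{document}
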